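# A Lindeberg–Feller theorem for isotropically stable linear predictors, with applications to conditional predictive inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of features is of the order of the sample size $n$, the sampling error of a linear predictor does not vanish. We show that a first-order stability property makes this error asymptotically normal. The property is that omitting one observation moves the estimator by $O(n^{-1/2})$ in norm, and by $O(n^{-1})$ in conditional root mean square along every direction.

Consider feature vectors $x$ with bounded second moment matrix and uniformly integrable $\|x\|^2/n$. For such features, all estimators that can be approximated by estimators with this property have asymptotically normal predictions at most test points if, and only if, the inner product of two independent feature vectors satisfies Lindeberg's condition. No model for the response, independence between features, or smoothness of the algorithm is required. With $O(n)$ features, the result covers every M-estimator with a convex Lipschitz loss and a strongly convex penalty.

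Under standard conditions for leave-one-out prediction intervals, we obtain a description of their length. We also construct variable-width intervals that are asymptotically valid both given the training sample and given the test features. For the second guarantee we strengthen Lindeberg's condition to uniform integrability, and we assume a linear model with errors independent of the features and an estimator that is consistent along each fixed direction.

## 1. Introduction

Suppose that a response $y_0$ is predicted from features $x_0\in\mathbb R^p$ by $x_0'\hat\beta$, where $\hat\beta$ is computed from $n$ independent copies of $(x_0,y_0)$. If $p$ is of the order of $n$, the sampling error of $\hat\beta$ remains part of the prediction error however large $n$ is.

Steinberger and Leeb (2023) showed that this is no obstacle to valid inference. For continuous errors, an interval built from the quantiles of the leave-one-out residuals has nearly nominal coverage given the training sample, provided that the algorithm is stable and its error is bounded in probability.

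Their description of the interval itself is much more special. It concerns least squares in a linear model with features $l\Sigma^{1/2}w$, where $l$ is a random scale and $w$ has i.i.d. coordinates. There the scaled residual quantiles converge to those of

$$lN\tau+v, \tag{1.1}$$

where $v$ is the standardized error, $N$ is standard normal and $\tau$ is a constant. The factor $l$ shows that a constant width cannot suit all test points, and they name intervals of variable width as a subject for further work.

In their model, the normal variable in (1.1) could be attributed to the independent coordinates of $w$ or to the linearity of least squares. We show that neither is needed. Normality, like validity, follows from a form of stability. We obtain three main results.

First, we bound the distance from normality of the prediction at a random test point (Theorem 1). The bound holds for every estimator that is *isotropically stable* in the sense of Definition 1, and the feature distribution enters through a single number. Under second moment conditions on the features, this leads to a necessary and sufficient condition (Theorem 2). All estimators that can be approximated by isotropically stable ones have asymptotically normal predictions exactly when

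$$n^{-1}E\big[(x_0'x_1)^2;\ |x_0'x_1|>\varepsilon n\big]\to0\quad\text{for every }\varepsilon>0. \tag{1.2}$$

This is the condition that the linear statistic $n^{-1}\sum_i y_ix_i$ already requires. Nonlinear algorithms in this class therefore need no additional assumption on the design.

Second, for $p=O(n)$ this class contains the convex M-estimators with a Lipschitz loss and a well separated, stochastically bounded minimizer (Theorem 3). Squared loss is covered under additional integrability conditions. Neither loss nor penalty has to be differentiable, and the penalty need not be separable.

Third, we return to prediction intervals, under the usual density, boundedness and stability conditions. Theorem 4 gives the general form of (1.1). Theorem 5 gives variable-width intervals that are asymptotically valid given the training sample and also given $x_0$. The latter guarantee requires a condition stronger than (1.2), a linear model with errors independent of the features, and consistency along fixed directions. It rests on the fact that a bounded number of inner products of $x_0$ with training points nearly determine the variance of the prediction.

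Section 2 contains the finite sample bound and Section 3 its asymptotic consequences. Section 4 discusses limitations. Proofs are in the appendix.

### 1.1. Related work

Coverage guarantees for leave-one-out methods are given by Barber et al. (2021), Steinberger and Leeb (2023), Amann et al. (2023) and Liang and Barber (2025). Their general results do not describe the law of the prediction error.

That law has been studied for specific estimators. El Karoui (2018) treats smooth losses with a ridge penalty and scaled features with independent coordinates. Thrampoulidis et al. (2018) treat Gaussian designs, and Han and Shen (2023) designs with independent entries. Montanari and Saeed (2022) assume that projections of the features are asymptotically normal. Lei et al. (2018) allow fixed designs, with a smooth and strongly convex loss. Closest to Theorems 3 and 4 is the work of Zhang et al. (2026), who derive an asymptotic prediction law for convex empirical risk minimization with non-Gaussian features and general convex penalties. Several of these papers determine the parameters of the limit, which we do not. We know of no earlier result that derives normality from first-order stability alone, or that gives a necessary and sufficient condition on the design.

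General central limit theorems for nonlinear statistics typically control second derivatives or interactions between pairs of observations (Chatterjee, 2008, 2009). We avoid such conditions by asking for normality at most test points rather than at a given one. In this respect Theorem 1 is related to results on typical projections (Sudakov, 1978; Diaconis and Freedman, 1984), where variance bounds for quadratic forms also play a role (Bobkov et al., 2020). Those results use uniformly distributed directions. Here the distribution of the direction is arbitrary.

Nontrivial coverage given $x_0$ is impossible without assumptions (Vovk, 2012; Lei and Wasserman, 2014). Calibration within the cells of a partition is a standard substitute (Vovk, 2012). For linear regression, Fadnavis (2026) varies the width with the leverage.

### 1.2. Preliminaries and notation

The pairs $z_i=(x_i,y_i)$, $i=0,\dots,n$, are i.i.d. The training sample is $T=(z_1,\dots,z_n)$, and $T^{[i]}$ is $T$ without $z_i$. We write $\Sigma=Ex_0x_0'$. The vector $\tilde x_0$ is a further independent copy of $x_0$, and $N$ is an independent standard normal variable.

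For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\langle\cdot,\cdot\rangle$ the associated inner product. The bounded Lipschitz distance between laws is $d_{BL}$. In asymptotic statements the dimension, the distribution and the algorithm may depend on $n$, and convergence of random quantities is in probability.

## 2. Finite samples

**Definition 1.** An estimator $\hat\beta=\hat\beta(T)$ is *$K$-isotropically stable* if there are estimators $\hat\beta^{[i]}$, depending only on $T^{[i]}$, such that $\Delta_i=\hat\beta-\hat\beta^{[i]}$ satisfies, almost surely and for each $i$,

$$\|\Delta_i\|^2\le \frac Kn,\qquad E\big[\Delta_i\Delta_i'\mid T^{[i]}\big]\preceq \frac K{n^2}I_p. \tag{2.1}$$

The first inequality is ordinary stability at the rate that is natural for $p\asymp n$. The second says that the change has no preferred direction. The simplest example is $n^{-1}\sum_iy_ix_i$ with $|y_i|\le1$, $\|x_i\|^2\le Kn$ and $\|\Sigma\|\le K$.

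Replacing $r$ observations by independent copies changes a $K$-isotropically stable estimator by at most $2r\sqrt{K/n}$. In particular, such an estimator is almost surely bounded.

**Theorem 1.** *Let $\hat\beta$ be $K$-isotropically stable, with mean $b$ and covariance matrix $V$. Put $\tau(x)^2=x'Vx$ and*

$$D(x)=\sup_s\big|P(x'(\hat\beta-b)\le s)-P(\tau(x)N\le s)\big|,\qquad \lambda=\frac{E(x_0'\tilde x_0)^4}{n^3}.$$

*Then, for a universal constant $c$,*

$$E\big[\tau(x_0)^4D(x_0)^5\big]\le cK^2\sqrt\lambda.$$

The proof uses only the independence of the observations, so $x_0$ may have any law, including one that differs from that of the training features. If $E(v'x_0)^4\le L$ for all unit vectors $v$, then $\lambda\le L^2p^2/n^3$. As we shall see, much less is needed for $\lambda$ to be small.

The proof applies a martingale central limit theorem, for which the quadratic variation must be nearly deterministic. At a test point $x$ this variation is $x'Cx$ for a random matrix $C$. We show that $C$ has total variance $O(1/n)$, but variance only $O(1/n^2)$ in each direction of the space of matrices. A random matrix that is spread out in this way cannot be well aligned with $x_0x_0'$ when $\lambda$ is small.

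## 3. Asymptotics: prediction with many variables

### 3.1. A Lindeberg–Feller theorem

Put $k_n=(x_0'x_1)^2/n$. We use two conditions on the features.

**(C1)** $\|\Sigma\|=O(1)$, and $\|x_0\|^2/n$ is uniformly integrable.

**(C2)** $E[k_n;\,k_n>\varepsilon n]\to0$ for every $\varepsilon>0$.

Condition (C1) fixes the scale and gives $Ek_n=\|\Sigma\|_F^2/n=O(1)$. Condition (C2) is (1.2).

Both hold if $p=O(n)$ and the variables $(v'x_0)^2$, $\|v\|\le1$, are uniformly integrable. In that case $\|x_0\|^2/p$ is an average of such variables, and conditioning on $x_1$ shows that $k_n$ itself is uniformly integrable.

Sparse designs show how weak (C2) is. Let $p\asymp n$, and let $x_0$ have $r$ nonzero entries $\pm\sqrt{p/r}$, with random signs and positions. Then $\Sigma=I_p$ and $E(x_0'x_1)^4\le p^3/r^2+3p^2$. Hence (C2) holds whenever $r\to\infty$, however slowly. It fails for bounded $r$.

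**Definition 2.** A sequence of estimators $\hat\beta$ is *asymptotically isotropic* if for every $\varepsilon>0$ there are a constant $K_\varepsilon$ and $K_\varepsilon$-isotropically stable estimators $\tilde\beta^\varepsilon$ with

$$\limsup_nP(\|\hat\beta-\tilde\beta^\varepsilon\|>\varepsilon)\le\varepsilon.$$

The estimators $\tilde\beta^\varepsilon$ are used only in proofs and may depend on the unknown distribution.

**Theorem 2.** *Assume (C1).*

*(i) Let (C2) hold and let $\hat\beta$ be asymptotically isotropic. Then there are nonrandom $b_n\in\mathbb R^p$ and $V_n\succeq0$, with $\operatorname{tr}V_n=O(1)$ and $\|V_n\|\to0$, such that the following statements hold with $\tau_n(x)^2=x'V_nx$.*

*(a) Given the test features,*

$$d_{BL}\Big(\mathcal L\big(x_0'(\hat\beta-b_n)\mid x_0\big),\ \mathcal N\big(0,\tau_n(x_0)^2\big)\Big)\to0.$$

*(b) Given the training sample, for all measurable $g_n$ with $|g_n|\le1$ and every bounded Lipschitz function $h$,*

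$$E\big[g_n(z_0)h(x_0'(\hat\beta-b_n))\mid T\big]-E\big[g_n(z_0)h(\tau_n(x_0)N)\big]\to0.$$

*(c) For all nonrandom unit vectors $v_n$, we have $v_n'(\hat\beta-b_n)\to0$.*

*(ii) Let (C2) fail, and let the responses be fair random signs independent of the features. Then $\hat\beta=n^{-1}\sum_iy_ix_i$ is asymptotically isotropic, but (a) fails for every choice of $b_n$ and $V_n$.*

The mean prediction $x_0'b_n$ need not be normal. The theorem concerns the fluctuation around it.

### 3.2. Regularized M-estimators

Let $\hat\beta$ be a measurable minimizer of

$$F_n(b)=\frac1n\sum_{i=1}^n\ell(y_i,x_i'b)+J_n(b),$$

where $\ell(y,\cdot)$ is convex and $J_n$ is a nonrandom closed proper convex function. Thus convex constraints are allowed. Let $\hat\beta^{[i]}$ minimize $F_n^{[i]}$, the same function without the $i$-th summand.

**(C3)** There are nonrandom vectors $b^\circ$ with $\|\hat\beta-b^\circ\|=O_P(1)$. Moreover, for every $\varepsilon>0$ there is $\delta>0$ with

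$$\limsup_nP\big(\exists b:\ F_n(b)\le F_n(\hat\beta)+\delta,\ \|b-\hat\beta\|>\varepsilon\big)\le\varepsilon.$$

We consider two kinds of loss.

**(L)** The functions $\ell(y,\cdot)$ have a common Lipschitz constant that does not depend on $n$.

**(Q)** $\ell(y,t)=(y-t)^2/2$, $J_n\ge0$ and $J_n(b^\circ)=O(1)$. The variables $(y_0-x_0'b^\circ)^2$ and $(v'x_0)^2$, $\|v\|\le1$, are uniformly integrable.

**Theorem 3.** *Let $p=O(n)$.*

*(i) Under (C1), (C3) and either (L) or (Q), the estimator $\hat\beta$ is asymptotically isotropic. If (C3) also holds for $F_n^{[1]}$, with the same $b^\circ$, then $\|\hat\beta-\hat\beta^{[1]}\|\to0$.*

*(ii) If any estimator $\hat\beta$ is asymptotically isotropic and the nonrandom maps $\phi_n:\mathbb R^p\to\mathbb R^p$ have a common Lipschitz constant, then $\phi_n(\hat\beta)$ is asymptotically isotropic.*

**Proposition 1.** *Under (C1), condition (C3) holds for $F_n$ and $F_n^{[1]}$ in each of the following cases, where $c>0$ does not depend on $n$.*

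*(a) Condition (L) holds and $J_n$ is $c$-strongly convex.*

*(b) Condition (Q) holds for some $b^\circ$. Either $J_n$ is $c$-strongly convex, or $n^{-1}\sum_{i\ge2}x_ix_i'\succeq cI_p$ with probability tending to one.*

*(c) $J_n=0$ and $\ell(y,t)=\rho(y-t)$, where $\rho$ is Lipschitz, is minimal at $0$, and has a continuous positive second derivative. For some $b^\circ$ we have $E|y_0-x_0'b^\circ|=O(1)$. With probability tending to one, every unit vector $v$ satisfies $|x_i'v|\ge c$ for at least $cn$ indices $i$.*

Case (a) places no condition on the responses. It includes the Huber, quantile, logistic and hinge losses, with a ridge penalty plus any convex penalty. Case (b) includes the elastic net and, for well conditioned designs, least squares and the Lasso. The linear model need not be correct.

The design condition in (c) holds for standard Gaussian features whenever $p/n\to\kappa<1$. Indeed, the smallest singular value of a given set of $n'$ rows is below $\sqrt{n'}-\sqrt p-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). It suffices to take a union bound over all sets of $\lceil(1-c)n\rceil$ rows, for small $c$.

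### 3.3. Interval length

Let $\hat u_i=y_i-x_i'\hat\beta^{[i]}$ be the leave-one-out residuals, with empirical distribution function $\hat F_n$ and empirical quantiles $\hat q_a$. For $\alpha\in(0,1)$, the leave-one-out interval is $x_0'\hat\beta+(\hat q_{\alpha/2},\hat q_{1-\alpha/2}]$. Write $\tilde F_n(s)=P(y_0-x_0'\hat\beta\le s\mid T)$.

The next condition is of the kind under which this interval is known to be valid (Steinberger and Leeb, 2023; Amann et al., 2023).

**(C4)** Given $x_0$, the response $y_0$ has a density bounded by a constant $\bar f$. The prediction error $y_0-x_0'\hat\beta$ is $O_P(1)$. For every $\varepsilon>0$, $\max_iP(|x_0'(\hat\beta-\hat\beta^{[i]})|>\varepsilon)\to0$.

**Theorem 4.** *Assume (C1), (C2) and (C4), and let $\hat\beta$ be asymptotically isotropic. Let $G_n$ be the distribution function of*

$$W_0=y_0-x_0'b_n+\tau_n(x_0)N. \tag{3.1}$$

*Then $\|\hat F_n-G_n\|_\infty\to0$ and $\|\tilde F_n-G_n\|_\infty\to0$. In particular, suppose that $G_n$ converges weakly to a law with unique quantiles $q_{\alpha/2}$ and $q_{1-\alpha/2}$. Then the length of the interval converges to $q_{1-\alpha/2}-q_{\alpha/2}$.*

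Suppose that $x_0=lw$, where $w$ has i.i.d. standardized coordinates with finite fourth moment. Since $\|V_n\|_F\to0$, we have $\tau_n(x_0)^2=l^2(\operatorname{tr}V_n+o_P(1))$. For least squares in a linear model, (3.1) then has the form (1.1).

### 3.4. Intervals of variable width

In general $\tau_n$ is the square root of an unknown quadratic form in $p$ variables. We can nevertheless adjust for it without estimating it.

Fix an integer $m\ge1$ and let $Q_m(t)=\lfloor m\min(t,m^{1/4})\rfloor/m$. Give each $x\in\mathbb R^p$ the label

$$\big(Q_m((x'x_1)^2/n),\dots,Q_m((x'x_m)^2/n)\big).$$

The labels divide $\mathbb R^p$ into cells whose number is bounded in terms of $m$ alone. Let $\hat q_a(x_0)$ be the empirical $a$-quantile of those $\hat u_i$, $i>m$, for which $x_i$ lies in the cell of $x_0$. Define

$$PI_m(T,x_0)=x_0'\hat\beta+\big(\hat q_{\alpha/2}(x_0),\ \hat q_{1-\alpha/2}(x_0)\big],$$

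and put $PI_m=\mathbb R$ if there is no such $i$. The predictor still uses all $n$ observations.

**Theorem 5.** *Let the assumptions of Theorem 4 hold.*

*(i) For every $m$,*

$$E\big|P(y_0\in PI_m\mid T)-(1-\alpha)\big|\to0.$$

*(ii) Suppose in addition that $k_n$ is uniformly integrable, that $y_0=x_0'\beta+u_0$ with $u_0$ independent of $x_0$, and that $v_n'(\hat\beta-\beta)\to0$ for all nonrandom unit vectors $v_n$. Then*

$$\lim_{m\to\infty}\limsup_{n\to\infty}E\big|P(y_0\in PI_m\mid x_0)-(1-\alpha)\big|=0.$$

*Under the assumptions of (ii), both coverage errors therefore tend to zero along some sequence $m=m_n\to\infty$.*

Consistency along fixed directions is much weaker than $\|\hat\beta-\beta\|\to0$. It holds for least squares under the eigenvalue condition of Proposition 1(b), if the errors are centered with bounded variance.

It also holds whenever an asymptotically isotropic $\hat\beta$ is symmetrically distributed about $\beta$. To see this, apply Theorem 2(c) in the direction of $b_n-\beta$; symmetry then forces $\|b_n-\beta\|\to0$. This covers the robust estimators of Proposition 1(c) with symmetric $\rho$ and symmetric errors.

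## 4. Remarks

**Ordinary stability does not imply normality.** Let $q=\lfloor\sqrt n\rfloor$ and $x_i=g_i\otimes h_i$, where $g_i,h_i\in\{\pm1\}^q$ and $y_i\in\{\pm1\}$ consist of independent fair signs. This design satisfies (C1) and (C2). Put

$$S=n^{-1/2}\sum_iy_ih_{i1}g_i,\qquad \hat\beta=S\otimes S/q.$$

Then $E\|\Delta_i\|^2=O(1/n)$, and the covariance matrix of $\hat\beta$ has norm $O(1/n)$. Yet for most $x_0$, the prediction $(g_0'S)(h_0'S)/q$ converges in law to a product of two independent normal variables. Thus the conditional bound in (2.1) cannot be replaced by a bound on the covariance of the estimator.

**What is not proved.** Our results concern linear predictors and most test points, not every contrast. We do not compute $b_n$ and $V_n$, we do not claim that the exponents in Theorem 1 are optimal, and Theorems 2–5 give no rates. Theorem 5 conditions on $T$ and on $x_0$ separately, not on both at once, and it gives no rule for choosing $m$. We do not know whether the guarantee of Theorem 5(ii) can be attained with (C2) in place of uniform integrability.

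## Appendix. Proofs

We use two published inequalities. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\operatorname{Var}f\le\sum_iE(f-f_i)^2$ for square integrable $f=f(T)$ and $f_i=f_i(T^{[i]})$.

The second is due to Heyde and Brown (1970). Let $X_j$ be martingale differences with finite fourth moments, and put $U=\sum_jE[X_j^2\mid\mathcal F_{j-1}]$ and $s^2=EU$. Then the Kolmogorov distance $D$ between the laws of $\sum_jX_j$ and $sN$ satisfies

$$s^4D^5\le c_0\Big(\sum_jEX_j^4+E(U-s^2)^2\Big) \tag{A.1}$$

for a universal constant $c_0$.

### A.1. Proof of Theorem 1

**Lemma 1.** *Let $Y$ be a bounded random symmetric matrix, independent of $x_0$. Suppose that $E\langle B,Y\rangle^2\le a\|B\|_F^2$ for all symmetric $B$. Then*

$$E(x_0'Yx_0)^2\le\big(n^3\lambda\,a\,E\|Y\|_F^2\big)^{1/2}.$$

*Proof.* By truncation and monotone convergence we may assume that $x_0$ is bounded. Let $\mathcal K$ and $\mathcal Y$ be the second moment operators of $x_0x_0'$ and $Y$ on the Euclidean space of symmetric matrices. The left side equals $\operatorname{tr}(\mathcal K\mathcal Y)$. We have

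$$\operatorname{tr}\mathcal K^2=E\langle x_0x_0',\tilde x_0\tilde x_0'\rangle^2=n^3\lambda,\qquad \operatorname{tr}\mathcal Y^2\le a\operatorname{tr}\mathcal Y=aE\|Y\|_F^2.$$

The claim follows from the Cauchy–Schwarz inequality. ∎

*Step 1: the martingale.* Let $\mathcal F_j=\sigma(z_1,\dots,z_j)$, $M=\hat\beta-b$, $M_j=E[M\mid\mathcal F_j]$ and $d_j=M_j-M_{j-1}$. Since $\hat\beta^{[j]}$ does not involve $z_j$,

$$d_j=E[\Delta_j\mid\mathcal F_j]-E[\Delta_j\mid\mathcal F_{j-1}].$$

Put $C_j=E[d_jd_j'\mid\mathcal F_{j-1}]$. Then $C_j\preceq E[\Delta_j\Delta_j'\mid\mathcal F_{j-1}]$, so (2.1) gives

$$\|d_j\|^2\le4K/n,\qquad\|C_j\|\le K/n^2,\qquad\operatorname{tr}C_j\le K/n.$$

The matrix $C=\sum_jC_j$ has mean $V$ and satisfies

$$\|C\|\le K/n,\qquad \operatorname{tr}C\le K,\qquad\|C\|_F^2\le K^2/n. \tag{A.2}$$

The same bounds hold for $V$.

*Step 2: linear functionals of $C$.* Fix a symmetric $B$ with $\|B\|_F=1$, and write $\|\cdot\|_2$ for the $L^2$ norm. Step 1 gives

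$$E\|BM_j\|^2\le K/n,\qquad E(d_j'Bd_j)^2\le\frac{4K}nE\|Bd_j\|^2\le\frac{4K^2}{n^3}. \tag{A.3}$$

Expanding the quadratic form yields

$$M'BM-\langle B,C\rangle=2\sum_jM_{j-1}'Bd_j+\sum_j\big(d_j'Bd_j-\langle B,C_j\rangle\big).$$

Both sums consist of martingale differences. By (A.3) and $\|C_j\|\le K/n^2$, each of the two terms on the right has $L^2$ norm at most $2K/n$.

Next put $M^{[j]}=\hat\beta^{[j]}-b$. Then $\|BM^{[j]}\|_2\le\|BM\|_2+\|B\Delta_j\|_2\le2\sqrt{K/n}$. Conditioning on $T^{[j]}$ and using (2.1), we get

$$\big\|M'BM-(M^{[j]})'BM^{[j]}\big\|_2\le2\big\|(M^{[j]})'B\Delta_j\big\|_2+\|\Delta_j'B\Delta_j\|_2\le\frac{4K+K}{n^{3/2}}.$$

The Efron–Stein inequality gives $\operatorname{Var}(M'BM)\le25K^2/n^2$. Combining these bounds,

$$\|\langle B,C-V\rangle\|_2\le9K/n. \tag{A.4}$$

*Step 3: conclusion.* Apply Lemma 1 to $Y=C-V$. By (A.2) and (A.4),

$$E\big(x_0'(C-V)x_0\big)^2\le9K^2\sqrt\lambda.$$

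Apply it also to $Y=d_jd_j'$. By (A.3) and $E\|d_j\|^4\le4K^2/n^2$,

$$\sum_jE(x_0'd_j)^4\le4K^2\sqrt\lambda.$$

Now use (A.1) with $X_j=x'd_j$ and $U=x'Cx$, and integrate over $x=x_0$. This proves the theorem with $c=13c_0$. ∎

### A.2. Proof of Theorem 2

We often use the following consequence of (C1). If $h_n$ is independent of $x_0$ and $\|h_n\|\to0$, then $x_0'h_n\to0$.

*Step 1: choice of $b_n$ and $V_n$.* Let $\lambda(R)$ be the value of $\lambda$ for the truncated vector $x_0\mathbf 1\{\|x_0\|^2\le Rn\}$. For every $\varepsilon>0$,

$$\lambda(R)\le\varepsilon Ek_n+R^2E[k_n;k_n>\varepsilon n].$$

Hence $\lambda(R_n)\to0$ for some $R_n\to\infty$. Let $\varepsilon$ tend to zero sufficiently slowly in Definition 2. We obtain $K_n$-isotropically stable estimators $\tilde\beta$ with

$$\|\hat\beta-\tilde\beta\|\to0,\qquad K_n^2\big(\lambda(R_n)^{1/2}+n^{-1}\big)\to0.$$

Let $b_n$ and $V_n$ be the mean and covariance matrix of $\tilde\beta$. By (A.2), $\|V_n\|\le\|V_n\|_F\to0$. This gives (c).

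*Step 2: approximation in mean square.* Let $\theta$ be any $K$-isotropically stable estimator, and let $\varphi(b)=(1+\|b\|^2)^{1/2}$. The gradient and Hessian of $\varphi$ have norm at most one. Taylor expansion at $\theta^{[i]}$ and the Efron–Stein inequality therefore give

$$\operatorname{Var}\varphi(\theta)\le(\sqrt K+K/2)^2/n.$$

Apply this to $\theta=\tilde\beta-\tilde\beta^\varepsilon$, which is $2(K_n+K_\varepsilon)$-isotropically stable, with fixed $\varepsilon<1$. The variance of $\varphi(\theta)$ tends to zero, while $\|\theta\|\le2\varepsilon$ with probability bounded away from zero. Consequently,

$$\limsup_nE\|\tilde\beta-\tilde\beta^\varepsilon\|^2\le4\varepsilon^2. \tag{A.5}$$

Together with (A.2) for $\tilde\beta^\varepsilon$, this gives $\operatorname{tr}V_n=O(1)$. In particular $\tau_n(x_0)=O_P(1)$.

*Step 3: proof of (a).* Let $D_n$ be the function $D$ of Theorem 1 for $\tilde\beta$. The truncation changes $x_0$ with probability tending to zero, so Theorem 1 gives $\tau_n(x_0)^4D_n(x_0)^5\to0$.

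Consider two centered laws with variance $\tau^2$ and Kolmogorov distance $D$. By Chebyshev's inequality, their Wasserstein distance is at most

$$\tau\int\min(D,t^{-2})\,dt=4\tau\sqrt D=4\tau^{3/5}(\tau^4D^5)^{1/10}.$$

This proves (a) for $\tilde\beta$, and hence for $\hat\beta$.

*Step 4: proof of (b).* Step 3 also applies to the test vector $x_0-\tilde x_0$, because the difference of the two truncated vectors has $\lambda\le4^4\lambda(R_n)$. Moreover, $E(x_0'V_n\tilde x_0)^2\le\|\Sigma\|^2\|V_n\|_F^2\to0$, so

$$\tau_n(x_0-\tilde x_0)^2=\tau_n(x_0)^2+\tau_n(\tilde x_0)^2+o_P(1).$$

Fix $\omega\in\mathbb R$ and put

$$\zeta(x,b)=e^{-\mathrm i\omega x'(b-b_n)}-e^{-\omega^2\tau_n(x)^2/2}.$$

Expand the product below and use the normal approximation at $x_0$, $\tilde x_0$ and $x_0-\tilde x_0$. We get

$$\delta_n:=E\Big|E\big[\zeta(x_0,\tilde\beta)\overline{\zeta(\tilde x_0,\tilde\beta)}\mid x_0,\tilde x_0\big]\Big|\to0. \tag{A.6}$$

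For every $g$ with $|g|\le1$, the second absolute moment of $E[g(z_0)\zeta(x_0,\tilde\beta)\mid T]$ is at most $\delta_n$. Thus (b) holds for complex exponentials $h$. Fourier inversion extends it to smooth $h$ with compact support. Tightness then extends it to bounded Lipschitz $h$.

*Step 5: proof of (ii).* Drop the summands with $\|x_i\|^2>Rn$. The resulting estimator is isotropically stable with $K=\max(R,\|\Sigma\|)$. Its mean square distance from $\hat\beta$ is

$$\eta_R:=E\big[\|x_0\|^2/n;\ \|x_0\|^2>Rn\big],$$

which is small for large $R$, uniformly in $n$. So $\hat\beta$ is asymptotically isotropic.

Since (C2) fails, there are $\varepsilon,c>0$ such that $E[k_n;|x_0'x_1|>\varepsilon n]\ge2c$ along a subsequence. Restricting to $\|x_0\|^2,\|x_1\|^2\le Rn$ lowers this expectation by at most $2\|\Sigma\|\eta_R\le c$, for large $R$. On the restricted event, $k_n\le R^2n$.

Put $\nu(x)=nP(|x'x_1|>\varepsilon n)$. It follows that $E[\nu(x_0);\|x_0\|^2\le Rn]\ge c/R^2$. Also $\nu(x)\le\|\Sigma\|R/\varepsilon^2$ whenever $\|x\|^2\le Rn$. Hence the sets

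$$\mathcal X_n=\{x:\|x\|^2\le Rn,\ \nu(x)\ge c/(2R^2)\}$$

have probability bounded away from zero.

If (a) held, we could choose points $a_n\in\mathcal X_n$ such that the distance of $\mathcal L(a_n'\hat\beta)$ from the set of normal laws tends to zero. Now $a_n'\hat\beta$ is a sum of $n$ centered i.i.d. terms of variance $O(1/n)$. By tightness, a subsequence would converge to a normal, possibly degenerate, law. For a null array this forces $\nu(a_n)\to0$ (Kallenberg, 2002, Theorem 5.15), a contradiction. ∎

### A.3. Proofs of Theorem 3 and Proposition 1

We smooth the estimator by averaging over a small random linear term in the objective. Such perturbations are familiar from differential privacy (Chaudhuri et al., 2011).

**Lemma 2.** *Let $h:\mathbb R^p\to\mathbb R$ be $\Lambda$-Lipschitz and let $W\sim\mathcal N(0,s^2I_p/n)$. Let $\xi$ be independent of $W$, with $\|\xi\|^2\le K/n$ and $E\xi\xi'\preceq Kn^{-2}I_p$. Then*

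$$E_\xi\Big(E_W\sup_{|t|\le1}|h(W+t\xi)-h(W)|\Big)^2\le4e^{K/s^2}\Lambda^2K/n^2.$$

*Proof.* The gradient of $h$ exists almost everywhere, and the supremum is almost surely at most $\int_{-1}^1|\nabla h(W+t\xi)'\xi|\,dt$. For fixed $\xi$ and $|t|\le1$, the density of the law of $W+t\xi$ with respect to that of $W$ has second moment $\exp(nt^2\|\xi\|^2/s^2)\le e^{K/s^2}$.

By the Cauchy–Schwarz inequality, the squared inner expectation is at most $4e^{K/s^2}E_W(\nabla h(W)'\xi)^2$. Now integrate over $\xi$ and use $\|\nabla h\|\le\Lambda$. ∎

*Proof of Theorem 3(i).* We make four successive approximations. Each has an error that is arbitrarily small in probability for large $n$, once the parameters of the earlier steps are fixed.

*Step 1: strong convexity.* Let $b_\gamma$ minimize $F_n(b)+\gamma\|b-b^\circ\|^2/2$. Then $F_n(b_\gamma)\le F_n(\hat\beta)+\gamma\|\hat\beta-b^\circ\|^2/2$. By (C3), $b_\gamma$ approximates $\hat\beta$ for small $\gamma$. Fix $\gamma>0$.

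*Step 2: reduction of (Q) to (L).* Let $b_H$ be the minimizer when the squared loss is replaced by the Huber loss with threshold $H$. Let $X$ have rows $x_i'$, and put

$$e_i=y_i-x_i'b_H,\qquad w_i=\operatorname{sign}(e_i)(|e_i|-H)_+,\qquad h=b_\gamma-b_H.$$

The two optimality conditions and the strong convexity of the penalty give

$$\gamma\|h\|^2\le n^{-1}(w-Xh)'Xh\le\|w\|^2/(4n).$$

Including a loss term in the objective cannot increase its value at the minimizer. Hence $|e_i|\le|y_i-x_i'b_H^{[i]}|$.

Comparison with $b^\circ$ shows that $\gamma\|b_H^{[i]}-b^\circ\|^2/2\le F_n(b^\circ)=O_P(1)$, for all $i$ and $H$. On the event $F_n(b^\circ)\le\gamma r^2/2$, we therefore have

$$\frac{\|w\|^2}n\le\frac1n\sum_i\big(|y_i-x_i'b_H^{[i]}|-H\big)_+^2\,\mathbf 1\{\|b_H^{[i]}-b^\circ\|\le r\}.$$

The expectation of the right side is at most $\sup_{\|b-b^\circ\|\le r}E(|y_0-x_0'b|-H)_+^2$. By (Q), this tends to zero as $H\to\infty$, uniformly in $n$.

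After rescaling the objective, we may thus assume that the loss is 1-Lipschitz and the penalty is $\gamma$-strongly convex. We again call the minimizer $b_\gamma$.

*Step 3: large feature vectors.* Let $I=\{i:\|x_i\|^2>Rn\}$ and $\pi=P(1\in I)$. Let $b_R$ be the minimizer after the $x_i$, $i\in I$, are replaced by zero. Let $\psi_i\in[-1,1]$ be the right derivative of $\ell(y_i,\cdot)$ at $x_i'b_R$. Strong convexity gives

$$\gamma\|b_\gamma-b_R\|\le\Big\|n^{-1}\sum_{i\in I}\psi_ix_i\Big\|.$$

Given $I$ and the observations outside $I$, the summands are i.i.d., and their mean has squared norm at most $\|\Sigma\|/\pi$. Hence

$$\gamma^2E\|b_\gamma-b_R\|^2\le\eta_R+\pi\|\Sigma\|.$$

By (C1) this is small for large $R$. We may therefore assume that $\|x_i\|^2\le Rn$.

*Step 4: smoothing.* Let $B(w)$ be the minimizer after $w'b$ is subtracted from the objective. Define $B^{[i]}(w)$ in the same way without the $i$-th loss term. Both maps are $\gamma^{-1}$-Lipschitz. The optimality condition for $B(w)$ shows that

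$$B(w)=B^{[i]}(w+tx_i/n)\quad\text{for some }t=t(w,T)\in[-1,1]. \tag{A.7}$$

With $W$ as in Lemma 2, put $\bar\beta=E_WB(W)$ and $\bar\beta^{[i]}=E_WB^{[i]}(W)$. Then $\|\bar\beta-B(0)\|\le s\sqrt{p/n}/\gamma$, which is small for small $s$.

By (A.7), $\|\bar\beta-\bar\beta^{[i]}\|^2\le R/(\gamma^2n)$. For a unit vector $v$, apply Lemma 2 given $T^{[i]}$, with $h=v'B^{[i]}$, $\xi=x_i/n$ and $K=\max(R,\|\Sigma\|)$. This gives the second inequality in (2.1), with a constant that does not depend on $n$. Hence $\hat\beta$ is asymptotically isotropic.

If (C3) holds for $F_n^{[1]}$, then Steps 1 and 2 also apply to $\hat\beta^{[1]}$, with common values of $\gamma$ and $H$. The two resulting minimizers differ by at most $\|x_1\|/(\gamma n)\to0$. This gives the second claim. ∎

*Proof of Theorem 3(ii).* Let $\Lambda$ be the Lipschitz constant. The estimator $E_W\phi_n(\tilde\beta^\varepsilon+W)$ is within $\Lambda s\sqrt{p/n}$ of $\phi_n(\tilde\beta^\varepsilon)$, and it inherits the first inequality in (2.1). For the second, apply Lemma 2 given $T^{[i]}$, with $h=v'\phi_n(\tilde\beta^{\varepsilon,[i]}+\cdot)$ and $\xi=\tilde\beta^\varepsilon-\tilde\beta^{\varepsilon,[i]}$. ∎

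*Proof of Proposition 1.* We treat $F_n$; the argument for $F_n^{[1]}$ is the same. In (a) and (b), $F_n$ is $c$-strongly convex with probability tending to one, so only boundedness needs proof.

In (a), let $b^\circ$ minimize $J_n$. Then $c\|\hat\beta-b^\circ\|\le\|n^{-1}\sum_i\psi_ix_i\|$, where $\psi_i$ is the right derivative of $\ell(y_i,\cdot)$ at $x_i'b^\circ$. The right side has second moment $O(\operatorname{tr}\Sigma/n+\|\Sigma\|)=O(1)$.

In (b), $c\|\hat\beta-b^\circ\|^2/2\le F_n(b^\circ)=O_P(1)$.

In (c), $\rho$ grows linearly. Hence the mean absolute residual is $O_P(1)$, uniformly over all $b$ with $F_n(b)\le F_n(b^\circ)+1$. The design condition then bounds $\|b-b^\circ\|$. Moreover, all but $cn/4$ residuals of each such $b$ lie in $[-H,H]$, for some $H=O_P(1)$.

For at least $cn/2$ indices, the residuals of $b$ and $\hat\beta$ therefore both lie in $[-H,H]$ and $|x_i'(b-\hat\beta)|\ge c\|b-\hat\beta\|$. Since $\nabla F_n(\hat\beta)=0$,

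$$F_n(b)-F_n(\hat\beta)\ge\frac{c^3}4\min_{|t|\le H}\rho''(t)\,\|b-\hat\beta\|^2.$$

This proves (C3). ∎

### A.4. Proof of Theorem 4

Fix $m\ge0$ and let $\mathcal A=\sigma(x_1,\dots,x_m)$. Let $A\subseteq\mathbb R^p$ be a set that depends measurably on $x_1,\dots,x_m$. Define

$$\hat F_A(s)=\frac1{n-m}\sum_{i>m}\mathbf 1\{x_i\in A,\ \hat u_i\le s\},$$

$$\tilde F_A(s)=P(x_0\in A,\ y_0-x_0'\hat\beta\le s\mid T),\qquad G_A(s)=P(x_0\in A,\ W_0\le s\mid\mathcal A).$$

**Lemma 3.** *Under the assumptions of Theorem 4, $\|\hat F_A-G_A\|_\infty\to0$ and $\|\tilde F_A-G_A\|_\infty\to0$.*

*Proof.* Fix $\omega$ and put $g(z)=\mathbf 1_A(x)e^{\mathrm i\omega(y-x'b_n)}$. By the law of large numbers given $\mathcal A$, the Fourier transforms of $\hat F_A$ and $G_A$ at $\omega$ differ by

$$\frac1{n-m}\sum_{i>m}g(z_i)\zeta(x_i,\hat\beta^{[i]})+o_P(1). \tag{A.8}$$

Take distinct $i,j>m$. Let $\beta^*$ be $\tilde\beta$ computed after $z_1,\dots,z_m,z_i,z_j$ are replaced by independent copies. Then $\|\beta^*-\tilde\beta\|\le2(m+2)\sqrt{K_n/n}\to0$.

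The vector $\hat\beta^{[i]}-\beta^*$ is independent of $x_i$. Thus $x_i'(\hat\beta^{[i]}-\beta^*)$ has the same law as $x_0'(\hat\beta^{[i]}-\beta^*)$, which tends to zero by (C4), uniformly in $i$ and $j$.

In the $(i,j)$ term of the second moment of the average in (A.8), we may therefore replace both estimators by $\beta^*$, at a cost of $o(1)$. Since $\beta^*$, $z_i$, $z_j$ and $\mathcal A$ are independent, the resulting term is bounded by the $\delta_n$ of (A.6). The diagonal terms contribute $O(1/n)$. Hence (A.8) tends to zero.

For $\tilde F_A$, replace only $z_1,\dots,z_m$. The Fourier transforms then differ by $E[g(z_0)\zeta(x_0,\beta^*)\mid\beta^*,\mathcal A]+o_P(1)$. This conditional expectation again has second absolute moment at most $\delta_n$.

Taking $\omega=0$ shows that the total masses agree asymptotically. By Fourier inversion, so do the integrals of smooth functions with compact support. Finally, $G_A$ is $\bar f$-Lipschitz, and its measure is dominated by the law of $W_0=O_P(1)$. Approximate the indicators of $(-\infty,s]$ and $(s,\infty)$ from below by such functions, for $s$ in a finite grid. Monotonicity then gives uniform convergence. ∎

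Theorem 4 is the case $m=0$, $A=\mathbb R^p$. The statement on length follows from $|G_n(\hat q_a)-a|\le\|\hat F_n-G_n\|_\infty$. ∎

### A.5. Proof of Theorem 5

The next lemma uses an energy increment argument, as in the weak regularity lemma (Frieze and Kannan, 1999) and in correlation rounding (Raghavendra and Tan, 2012). Let $\mathcal G_j$ be generated by $x_1,\dots,x_j$ and the first $j$ entries of the label of $x_0$.

**Lemma 4.** *Let $V\succeq0$ be nonrandom, with $\|V\|_F^2\le K^2/n$, and put $f(x)=x'Vx/(1+x'Vx)$. Then*

$$E\operatorname{Var}(f(x_0)\mid\mathcal G_m)\le K\big(m^{-1/4}+m^{-1}+E[k_n;k_n>m^{1/4}]\big)^{1/2}.$$

*Proof.* The martingale $f_j=E[f(x_0)\mid\mathcal G_j]$ takes values in $[0,1]$. Hence $E(f_{j+1}-f_j)^2\le1/m$ for some $j<m$. Write $g(x_0)=f(x_0)-f_j$. The function $g$ depends on $x_1,\dots,x_j$ and satisfies $|g|\le1$.

Let $B=E[g(x_0)x_0x_0'\mid x_1,\dots,x_j]$. Since $t\mapsto t/(1+t)$ is increasing and 1-Lipschitz on $[0,\infty)$,

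$$E\operatorname{Var}(f(x_0)\mid\mathcal G_j)\le E\operatorname{Cov}(f(x_0),x_0'Vx_0\mid\mathcal G_j)=E\langle V,B\rangle\le K\big(E\|B\|_F^2/n\big)^{1/2}.$$

Given $x_1,\dots,x_j$, the vectors $x_0$ and $x_{j+1}$ are i.i.d. With $k=(x_0'x_{j+1})^2/n$, this gives

$$E\|B\|_F^2/n=E[g(x_0)g(x_{j+1})k].$$

Replacing $k$ by $Q_m(k)$ changes the right side by at most $m^{-1}+E[k_n;k_n>m^{1/4}]$.

The variable $g(x_{j+1})Q_m(k)$ is $\mathcal G_{j+1}$-measurable and bounded by $m^{1/4}$, while $E[g(x_0)\mid\mathcal G_{j+1}]=f_{j+1}-f_j$. So the remaining expectation is at most $m^{1/4}m^{-1/2}$. Since $\mathcal G_j\subseteq\mathcal G_m$, the claim follows. ∎

*Proof of (i).* For a cell $A$, put $\pi_A=P(x_0\in A\mid\mathcal A)$. If $A$ contains some $x_i$ with $i>m$, then its empirical quantiles satisfy

$$|G_A(\hat q_a)-a\pi_A|\le2\|\hat F_A-G_A\|_\infty, \tag{A.9}$$

because $G_A$ is continuous. Otherwise $\pi_A\le\|\hat F_A-G_A\|_\infty$.

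By Lemma 3, each cell therefore contributes $(1-\alpha)\pi_A+o_P(1)$ to $P(y_0\in PI_m\mid T)$. The number of cells is bounded, and (i) follows. ∎

*Proof of (ii).* Theorem 2(c), applied in the direction of $b_n-\beta$, gives $\|b_n-\beta\|\to0$. After shifting $\tilde\beta$, we may assume that $b_n=\beta$.

Let $A_0$ be the cell of $x_0$. Put $H=G_{A_0}/\pi_{A_0}$, $r_0=y_0-x_0'\hat\beta$ and

$$\Delta=\sup_s|P(r_0\le s\mid x_0,\mathcal A)-H(s)|.$$

Since $H$ is continuous, the law of $H(r_0)$ given $(x_0,\mathcal A)$ is within Kolmogorov distance $\Delta$ of the uniform law.

With probability tending to one, $A_0$ contains some $x_i$ with $i>m$, and (A.9) gives $H(\hat q_a(x_0))\to a$. By monotonicity, the events $\{r_0\le\hat q_a(x_0)\}$ and $\{H(r_0)\le a\}$ can differ only if

$$|H(r_0)-a|\le|H(\hat q_a(x_0))-a|.$$

This has probability at most $2E\Delta+o(1)$. Taking $a=\alpha/2$ and $a=1-\alpha/2$, we get

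$$E|P(y_0\in PI_m\mid x_0)-(1-\alpha)|\le6E\Delta+o(1).$$

It remains to bound $E\Delta$. Let $H_x$ be the distribution function of $u_0+\tau_n(x)N$. As in Lemma 3, we may replace $\hat\beta$ by a copy of $\tilde\beta$ that is independent of $\mathcal A$. The distribution function of $u_0$ is $\bar f$-Lipschitz, so Theorem 2(a) gives

$$E\sup_s|P(r_0\le s\mid x_0,\mathcal A)-H_{x_0}(s)|\to0.$$

Given $\mathcal G_m$, let $x^*$ be an independent draw from the conditional law of $x_0$. Then $H=E[H_{x^*}\mid\mathcal G_m]$, and therefore

$$E\Delta\le E\min\big(1,\bar f\,|\tau_n(x_0)-\tau_n(x^*)|\big)+o(1).$$

Let $V_\varepsilon$ be the covariance matrix of $\tilde\beta^\varepsilon$, and put $\tau_\varepsilon(x)^2=x'V_\varepsilon x$. By (A.5), replacing $\tau_n$ by $\tau_\varepsilon$ changes the last expectation by at most $4\varepsilon\bar f\|\Sigma\|^{1/2}+o(1)$.

By (A.2), Lemma 4 applies to $V_\varepsilon$. Since $k_n$ is uniformly integrable,

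$$E(f(x_0)-f(x^*))^2=2E\operatorname{Var}(f(x_0)\mid\mathcal G_m)\to0\quad\text{as }m\to\infty,$$

uniformly in $n$. Now $\tau_\varepsilon=(f/(1-f))^{1/2}$, and $E\tau_\varepsilon(x_0)^2\le K_\varepsilon\|\Sigma\|$. Hence $\tau_\varepsilon(x_0)-\tau_\varepsilon(x^*)\to0$ in probability as $m\to\infty$, uniformly in $n$.

Letting $n\to\infty$, then $m\to\infty$, and then $\varepsilon\to0$ proves (ii). The last statement of the theorem follows by a diagonal argument. ∎

## References

Amann, N., Leeb, H. and Steinberger, L. (2023). Uncertainty quantification via cross-validation and its variants under algorithmic stability. arXiv:2312.14596.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.

Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2020). Normal approximation for weighted sums under a second-order correlation condition. *Ann. Probab.* 48.

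Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* 36.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.

Chaudhuri, K., Monteleoni, C. and Sarwate, A. D. (2011). Differentially private empirical risk minimization. *J. Mach. Learn. Res.* 12.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.

El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170.

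Fadnavis, S. (2026). Leverage-weighted conformal prediction. arXiv:2602.12693.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.

Han, Q. and Shen, Y. (2023). Universality of regularized regression estimators in high dimensions. *Ann. Statist.* 51.

Heyde, C. C. and Brown, B. M. (1970). On the departure from normality of a certain class of martingales. *Ann. Math. Statist.* 41.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *J. R. Stat. Soc. B* 76.

Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* 172.

Liang, R. and Barber, R. F. (2025). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. *Ann. Statist.* 53.

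Montanari, A. and Saeed, B. (2022). Universality of empirical risk minimization. *Conference on Learning Theory.*

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Symposium on Discrete Algorithms.*

Steinberger, L. and Leeb, H. (2023). Conditional predictive inference for stable algorithms. *Ann. Statist.* 51. Also arXiv:1809.01412 and the authors' presentation of this work.

Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.* 19.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory* 64.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *Asian Conference on Machine Learning.*

Zhang, T., Louart, C., Tiomoko, M. and Liao, Z. (2026). An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.
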